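# A Short Proof of the Rate Function Condition for Efficient Multilevel Splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multilevel splitting estimates a small hitting probability of a Markov chain by cloning paths at intermediate levels. Suppose the probability decays exponentially in the number of levels, every split produces the same number of subpaths, and each subpath costs at least one unit of work. Glasserman, Heidelberger, Shahabuddin, and Zajic showed that asymptotic optimality then constrains the large deviations rates for reaching a point on an intermediate level and for continuing from it to the target. Their proof first identifies the only admissible splitting parameter and then decomposes the successful paths into families. We give a proof, under the same hypotheses, that needs neither step. A union bound and the Cauchy–Schwarz inequality yield a nonasymptotic lower bound on the product of work and second moment, in which the splitting parameter cancels. Their two companion conditions, on the number of splits and on the most likely path, also follow in a few lines.**

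***Index Terms*—Asymptotic optimality, large deviations, multilevel splitting, rare event simulation, second moment inequality.**

## I. Introduction

### A. Background and Summary

Buffer overflows and system failures are often too rare to be observed in a direct simulation. Splitting, which goes back to Kahn and Harris [6] and underlies the RESTART method [8], makes them observable by placing $k$ nested levels between the initial state and the target. A path that reaches a new level is replaced by $R$ copies. For models in which, roughly, each level can be crossed at boundedly many states, Glasserman, Heidelberger, Shahabuddin, and Zajic [4] gave conditions under which a suitable $R$ makes the method asymptotically optimal.

In [3], the same authors identified an obstruction in more general models. Suppose the target is reached with probability about $\rho^k$. Suppose also that level $\alpha k$ is entered near a certain point with probability at least about $\delta_1^{\alpha k}$, and that the target is reached from there with probability at least about $\delta_2^{(1-\alpha)k}$. Their main result [3, Th. 4] is that asymptotic optimality requires

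$$\alpha\log\delta_1+2(1-\alpha)\log\delta_2\le(2-\alpha)\log\rho. \tag{1}$$

Thus a seldom-visited point from which the target is easy to reach can ruin the method.

The proof in [3] has three stages.

1) A case analysis of the mean number of successful paths shows that optimality forces $R=1/\rho$ [3, Th. 3].
2) With this value of $R$, the second moment of the number of successes must be subexponential [3, Lemma 1].
3) That second moment is bounded below by grouping the successes by entrance state and ancestor at level $\alpha k$, discarding cross terms, and applying Wald's equation and Jensen's inequality.

We prove the theorem without determining $R$. A union bound and Cauchy–Schwarz replace the third stage, and the observation that the work $w$ satisfies $w\ge w^{\alpha}$ replaces the first two. The argument has no cases and does not use independence between subpaths.

The individual tools are not new. The inequality $(E[Y])^2\le E[Y^2]P(Y>0)$ is the classical second moment inequality, and the proof of [3, Th. 3] applies it to the total number of successes. The union bound appears in the treatment of apparent bias in [3, Th. 2]. Combining the two gives our estimate (6), which is in substance what [3] obtains from Wald's equation. Our contribution is this derivation and the cancellation of $R$ against a fractional power of the work.

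Later analyses give finer information using more structure. Dean and Dupuis [2] relate the growth of the number of paths to subsolutions of a variational problem, and compute the decay rate of the second moment for schemes built from subsolutions. Lagnoux and Lezaud [7] give an exact variance formula when each level has finitely many entrance classes. For adaptive splitting of small noise diffusions, in the limit of many clones, Cérou, Martel, and Rousset [1] obtain a variance exponent in which the cost from an intermediate point to the target is counted twice, as in (1). We know of no earlier proof of (1) that avoids determining $R$.

Section II contains the complete proof of (1). Section III derives the companion results [3, Ths. 3 and 5], and Section IV gives an example in which our bound has the exact exponential rate.

### B. Framework and Notation

We work in the model of [3]. A Markov chain with countably many states starts in a set $A_0$, to which it almost surely returns after leaving. The levels $A_1\supset\cdots\supset A_k$ are disjoint from $A_0$, and the chain cannot skip a level. A trajectory stops when it returns to $A_0$ or enters $A_k$. In the second case we call it *successful*, and we write $\gamma_k>0$ for the probability of success. The chain and the levels may depend on $k$.

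The algorithm starts $R$ subpaths from the initial distribution. Each subpath runs until it returns to $A_0$ or enters the next level. One that enters a level $j<k$ is continued by $R$ new subpaths from its entrance state.

A *label* $u=(i_1,\ldots,i_k)\in\{1,\ldots,R\}^k$ determines a trajectory: follow initial subpath $i_1$, then its continuation $i_2$, and so on until the trajectory stops. We use two properties of these trajectories. The first is the strong Markov property, and the second holds by construction.

- **(P1)** The trajectory of each label has the law of the stopped chain.
- **(P2)** Labels with the same first $m$ coordinates agree on whether, and at which state, level $m$ is entered.

Let $Z_k$ be the number of successful labels. The splitting estimator is $\hat\gamma_k=Z_k/R^k$, which is unbiased by (P1).

Let $w_k$ be the expected work of one run. As in [3], every subpath costs at least one unit. At least one subpath is simulated, and distinct successful labels end in distinct subpaths, so

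$$w_k\ge1\qquad\text{and}\qquad w_k\ge E[Z_k]=R^k\gamma_k. \tag{2}$$

## II. Asymptotic Efficiency: The Main Condition

### A. Asymptotic Optimality

In the asymptotic statements we assume, as in [3], that

$$\lim_{k\to\infty}\frac1k\log\gamma_k=\log\rho,\qquad 0<\rho<1. \tag{3}$$

The estimators are *asymptotically optimal* if $\log(w_kE[\hat\gamma_k^2])/\log\gamma_k\to2$; see [5] for the rationale behind weighting error by work. Put

$$\kappa_k=\frac{w_kE[\hat\gamma_k^2]}{\gamma_k^2}\ge1. \tag{4}$$

Under (3), asymptotic optimality says exactly that $k^{-1}\log\kappa_k\to0$.

### B. Necessary Conditions on the Rate Functions

The following lemma expresses a tradeoff. If $R$ is small, a set of entrance states at level $m$ is seldom visited, which makes the second moment large. If $R$ is large, the work is large.

*Lemma 1:* Let $1\le m\le k$, and let $D$ be a set of states. Suppose the chain enters level $m$ at a state of $D$ with probability $p>0$, and let $q$ be the conditional probability of success given this event. Then, for every $R$,

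$$w_kE[\hat\gamma_k^2]\ \ge\ \gamma_k^{m/k}\,p\,q^2. \tag{5}$$

*Proof:* Let $Y\le Z_k$ count the successful labels that enter level $m$ in $D$. By (P1), $E[Y]=R^kpq$. There are $R^m$ prefixes of length $m$, each entering level $m$ in $D$ with probability $p$, so (P2) and the union bound give $P(Y>0)\le R^mp$. By Cauchy–Schwarz,

$$(R^kpq)^2=\big(E[Y\mathbf 1_{\{Y>0\}}]\big)^2\le E[Z_k^2]\,R^mp,$$

that is,

$$E[\hat\gamma_k^2]\ge R^{-m}pq^2. \tag{6}$$

By (2),

$$w_k\ge w_k^{m/k}\ge R^m\gamma_k^{m/k}. \tag{7}$$

Multiply (6) by (7). □

The theorem is the logarithmic form of (5). To state it, let the states lie in $\mathbb R^d$, fix $x\in\mathbb R^d$ and $0<\alpha<1$, and set

$$m=\lfloor\alpha k\rfloor,\qquad D_k(\epsilon)=\{y:|y-\alpha kx|\le k\epsilon\}.$$

In [3], the target and level $m$ are dilations $kA$ and $mB$ of two fixed sets. We allow this case but do not need it.

Let $p_k(\epsilon)$ be the probability of entering level $m$ in $D_k(\epsilon)$. Let $\underline q_k(\epsilon)$ be the infimum, over the possible entrance states $y\in D_k(\epsilon)$, of the probability of success given that level $m$ is entered at $y$.

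*Theorem 1 (cf. [3, Th. 4]):* Assume (3), and suppose $\delta_1,\delta_2>0$ satisfy

$$\lim_{\epsilon\to0}\liminf_{k\to\infty}\frac1k\log p_k(\epsilon)\ge\alpha\log\delta_1, \tag{8}$$

$$\lim_{\epsilon\to0}\liminf_{k\to\infty}\frac1k\log\underline q_k(\epsilon)\ge(1-\alpha)\log\delta_2. \tag{9}$$

Then, for every $R$,

$$\liminf_{k\to\infty}\frac1k\log\kappa_k\ \ge\ \Delta\triangleq\alpha\log\delta_1+2(1-\alpha)\log\delta_2-(2-\alpha)\log\rho. \tag{10}$$

In particular, (1) is necessary for asymptotic optimality.

*Proof:* Fix $\epsilon>0$. By (8), $p_k(\epsilon)>0$ for large $k$, so Lemma 1 applies to $D=D_k(\epsilon)$. The probability $q$ is an average over entrance states in $D$, so $q\ge\underline q_k(\epsilon)$. Hence

$$\log\kappa_k\ge\log p_k(\epsilon)+2\log\underline q_k(\epsilon)-\Big(2-\frac mk\Big)\log\gamma_k.$$

Divide by $k$, let $k\to\infty$, and then let $\epsilon\to0$. □

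*Remarks:* Hypotheses (3), (8), and (9) are (14), (24), and (25) of [3], and conclusion (1) is (26) there. Bound (10) also quantifies the loss when (1) fails. Since $R$ is absent from the right side of (5), the theorem remains true when $R$ is chosen separately for each $k$. It also holds for dependent subpaths, such as antithetic ones, as long as (P1), (P2), and (2) are preserved.

## III. The Companion Conditions

### A. Necessary Conditions on the Number of Splits

Although Theorem 1 does not need the value of $R$, the same tools determine it. The next result says that in an optimal scheme, survival to the target cannot be exponentially rare, and the mean number of successes given survival cannot be exponentially large. The existence of the two limits is part of the conclusion.

*Theorem 2 (cf. [3, Th. 3]):* Assume (3). If splitting with a fixed $R$ is asymptotically optimal, then

$$\frac1k\log P(Z_k>0)\to0,\qquad\frac1k\log E[Z_k\mid Z_k>0]\to0,$$

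and $R=1/\rho$.

*Proof:* Cauchy–Schwarz gives $(E[Z_k])^2\le E[Z_k^2]P(Z_k>0)$, so

$$\kappa_k\ge\frac{w_k}{P(Z_k>0)}. \tag{11}$$

By (2), both $1/P(Z_k>0)$ and $E[Z_k\mid Z_k>0]$ therefore lie in $[1,\kappa_k]$. This proves the two limits. Adding them gives $k^{-1}\log(R^k\gamma_k)\to0$, so $R\rho=1$. □

### B. Necessary Conditions Along a Likely Path

Now suppose that successful trajectories pass near $\alpha kx$ with a probability that is not exponentially small, and that the rates in (8) and (9) are exact. It is shown in [3, Th. 5] that optimality then requires $\delta_2\le\rho\le\delta_1$. We recover this and observe that both inequalities must be equalities. The extra step is a count of paths at the intermediate level, of the kind used in [2, Prop. 6].

Define $\overline q_k(\epsilon)$ like $\underline q_k(\epsilon)$, with a supremum in place of the infimum. Let $c_k(\epsilon)$ be the probability of entering level $m$ in $D_k(\epsilon)$, conditional on success.

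*Theorem 3 (cf. [3, Th. 5]):* In addition to the hypotheses of Theorem 1, suppose that $k^{-1}\log c_k(\epsilon)\to0$ for every $\epsilon>0$, and that

$$\begin{aligned}\lim_{\epsilon\to0}\limsup_{k\to\infty}\frac1k\log p_k(\epsilon)&\le\alpha\log\delta_1,\\ \lim_{\epsilon\to0}\limsup_{k\to\infty}\frac1k\log\overline q_k(\epsilon)&\le(1-\alpha)\log\delta_2.\end{aligned} \tag{12}$$

Then

$$\log\rho=\alpha\log\delta_1+(1-\alpha)\log\delta_2, \tag{13}$$

and asymptotic optimality requires $\delta_1=\delta_2=\rho$.

*Proof:* The probability of entering level $m$ in $D_k(\epsilon)$ and then succeeding is $\gamma_kc_k(\epsilon)$, so

$$p_k(\epsilon)\,\underline q_k(\epsilon)\le\gamma_kc_k(\epsilon)\le p_k(\epsilon)\,\overline q_k(\epsilon).$$

Taking exponential rates and using (8), (9), and (12) gives (13).

Assume optimality. Subtracting (13) from (1) gives $\delta_2\le\rho$, and then (13) gives $\delta_1\ge\rho$.

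For the reverse inequalities, the expected number of subpaths entering level $m$ in $D_k(\epsilon)$ is $R^mp_k(\epsilon)$, so $w_k\ge R^mp_k(\epsilon)$. Also,

$$P(Z_k>0)\le P(Z_k>0)^{m/k}\le(E[Z_k])^{m/k}=R^m\gamma_k^{m/k}.$$

Thus (11) gives $\kappa_k\ge p_k(\epsilon)/\gamma_k^{m/k}$. By (8), $\delta_1\le\rho$. Hence $\delta_1=\rho$, and (13) gives $\delta_2=\rho$. □

*Remark:* It is noted in [3] that the condition on the number of splits extends to level-dependent and random splitting. The proofs above extend as well. Suppose the offspring numbers are positive integers, independent of each other and of the motion of the chain, with mean $R_j$ at stage $j$. Suppose the $R_j$ do not depend on $k$ and that $n_j=R_1\cdots R_j$ satisfies $j^{-1}\log n_j\to\log R<\infty$. The estimator is now $Z_k/n_k$.

Conditioning on the tree of labels gives $E[Y]=n_kpq$ and $P(Y>0)\le n_mp$. Thus $n_k$ and $n_m$ replace $R^k$ and $R^m$ throughout. The cancellations leave a factor $(n_k^{m/k}/n_m)^{\pm1}=e^{o(k)}$, so Theorems 1–3 still hold.

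## IV. A Setting Where the Bound Is Attained

Inequality (7) may look wasteful. The following example shows that, in the framework of Section I-B, the exponent in (10) can be exact.

Take an integer $R\ge2$, put $\rho=1/R$, and let $\alpha\in(0,1)$ be rational. Choose $0<\delta_1\le\rho\le\delta_2\le1$ with $\delta_1^\alpha\delta_2^{1-\alpha}\le\rho$. Let $k\to\infty$ through values for which $m=\alpha k$ is an integer.

At the origin of $\mathbb Z^2$, the chain tosses a fair coin to choose between the route $(1,0),(2,0),\ldots$ and the route $(1,1),(2,2),\ldots$. It then tries to advance one state at a time, and a failed step ends the trajectory at the origin. On the first route, every step succeeds with probability $\rho$. On the second, the first $m$ steps each succeed with probability $\delta_1$ and the others with probability $\delta_2$. Level $j$ consists of the states with first coordinate at least $j$, and each subpath costs one unit. Then $\rho^k/2\le\gamma_k\le\rho^k$, and (8) and (9) hold at $x=(1,1)$.

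*Proposition 1:* In this model, with the usual conditionally independent subpaths, $k^{-1}\log\kappa_k\to\max(0,\Delta)$.

*Proof:* The lower bound follows from (4) and (10). For the upper bound, let $a_j$ be $R^j$ times the product of the first $j$ success probabilities on the second route. Our assumptions give $a_m\le a_j\le1$ and $a_k^2/a_m=e^{k\Delta}$. The mean number of subpaths entering level $j$ is $(1+a_j)/2$, so $w_k\le kR$ and $E[Z_k]\ge1/2$.

At most $R^{2k-j}$ ordered pairs of labels have a longest common prefix of length $j$. For $j\ge1$, both labels of such a pair succeed with probability $R^{j-2k}(1+a_k^2/a_j)/2$. For $j=0$, they do so with probability $\gamma_k^2\le R^{-2k}$. Summing over pairs gives $E[Z_k^2]\le(k+1)\max(1,e^{k\Delta})$, and therefore

$$\kappa_k\le4Rk(k+1)\max(1,e^{k\Delta}).\qquad\square$$

For instance, $R=4$, $\alpha=1/2$, $\delta_1=1/8$, and $\delta_2=1/2$ give $\kappa_k=2^{k/2+o(k)}$, even though $R=1/\rho$.

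## V. Concluding Remarks

The rate function condition of [3] is the limit of a single inequality, (5), valid for every number of levels and every splitting parameter. That inequality rests on three facts: each trajectory has the correct law, at most $R^m$ distinct trajectories reach level $m$, and the work is at least $\max(1,E[Z_k])$. Consequently, when the levels violate (1), asymptotic optimality cannot be restored by retuning $R$ or by coupling the subpaths in any way that preserves these facts. We have treated necessity only; sufficient conditions are given in [2] and [4].
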